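# A Short Proof of the Normal Limit for the Backfitting Test of Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the normal limit under local alternatives of the smooth backfitting test of Mammen and Sperlich (2010). Their statement needs two corrections. A density is missing from the limiting mean, and the centering constant is too coarse, as we show by an example. We center at the null expectation given the design and obtain their rate and variance. We assume a design density bounded above and below, Lipschitz marginal densities, bounded conditional fourth moments and a mild form of undersmoothing. Our conditions follow from theirs when the kernel is a density, the bandwidths tend to zero and the Hölder exponents are at most one; a model with only one block needs a bandwidth condition that they do not state. Under one further bandwidth condition we also give a nonrandom centering.

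*Key words:* Additive Models; Interactions; Smooth Backfitting; Quadratic Forms.

*Journal of Economic Literature Classification:* C12, C14

# 1 Introduction

An additive regression model splits the covariates into blocks and gives each block its own function. It is natural to ask whether a block can be split further. Mammen and Sperlich (2010), MS below, estimate the function of that block by local linear smooth backfitting (SB) and measure its squared distance from the additive functions. Their main result, Theorem 3.1, states that this distance is asymptotically normal under local alternatives.

Their proof rests on a uniform expansion of the estimator, with a stochastic remainder of order $o_P(n^{-1/2})$. For it they refer to the arguments of Mammen and Park (2005), which build on Mammen, Linton and Nielsen (1999). Further expansions are then needed for the additive fit. We use none of these. Apart from elementary facts, our proof needs only Bernstein's inequality and a general central limit theorem of Hall (1984). It rests on three observations.

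- (a) Given the design, the statistic is a quadratic form in the responses, and its fluctuations are stable under small Hilbert–Schmidt perturbations. Backfitting, boundary effects and the additive fit are all perturbations of this kind.
- (b) The bias need not be expanded. Under a uniform design, the local linear fit of an additive function is exactly additive, even at the boundary. Passing to the true design changes the mean of the normal equations only at third order in the bandwidth.
- (c) The only fact needed about the inverse of the backfitting operator is that it is bounded in $L_2$. This also follows by comparison with the uniform design.

The stability in (a) does not extend to the mean of the quadratic form, and the theorem of MS is false with its printed centering. We therefore prove a corrected version. In general our centering depends on the design. We obtain a nonrandom one only under an extra bandwidth condition, which holds for bivariate interactions with bandwidths of order $n^{-1/5}$.

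Several ingredients are known. The view of kernel smoothers as projections goes back to Mammen, Linton and Nielsen (1999) and Mammen, Marron, Turlach and Wand (2001). Hiabu, Mammen and Meyer (2022) used it to simplify the theory of the local linear SB estimator with scalar components, and our Hilbert space is essentially theirs. The lower bound behind (c) is in the spirit of Stone (1985). The variance bound behind (a) is classical, see Whittle (1960), and the reduction to a degenerate U-statistic follows Hall (1984) and Härdle and Mammen (1993). Fan and Jiang (2005) and Chatla (2022) study tests based on other versions of backfitting; the latter also conditions on the design and centers by traces. Kim and Choi (2026) derive simultaneous bands from a uniform expansion. Mammen and Sperlich (2022) treat backfitting tests in generalized structured models. We have not seen the full text of that article, and our corrections concern the 2010 preprint only.

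Section 2 treats the estimator and Section 3 the test. Section 4 contains the counterexample, and Section 5 some closing remarks. The assumptions and proofs are in the appendices.

# 2 The SB Estimator as a Linear Map

We observe $Y^i=m(X^i)+\varepsilon^i$ for $i=1,\dots,n$. The covariate $X=(X_1,\dots,X_r)$ has density $p$, and its block $X_j\in[0,1]^{d_j}$ has density $p_j$. The bandwidth vector $h=(h_1,\dots,h_r)$ has Euclidean norm $|h|$. We write $\pi_j$ for the product of the entries of $h_j$, and $v=\pi_1$. For a scalar bandwidth $g$ put

$$K_g(u,x)=\frac{K[(u-x)/g]}{\int_0^1K[(t-x)/g]\,dt},\qquad u,x\in[0,1].$$

For vectors we take products over the coordinates. Let

$$z_j=z_j(u_j,x_j)=\begin{pmatrix}1\\(x_j-u_j)/h_j\end{pmatrix},\qquad \iota=(1,0,\dots,0)^T,$$

with coordinatewise division.

Let $\mathcal F$ be the Hilbert space of tuples $f=(f_1,\dots,f_r)$ with $f_j\in L_2([0,1]^{d_j};\mathbb R^{1+d_j})$ and $\int\iota^Tf_j=0$ for $j\ge2$. For $y\in\mathbb R^n$, the SB fit $\widehat f$ minimizes

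$$\frac1n\sum_{i=1}^n\int\Big[y_i-\sum_{j=1}^rf_j(u_j)^Tz_j(u_j,X_j^i)\Big]^2K_h(u,X^i)\,du \tag{1}$$

over $\mathcal F$. We have placed the intercept in the first block. Thus for $y=Y$ the function $\widehat m_1=\iota^T\widehat f_1$ differs from the estimator of MS by a constant, which does not affect the test.

Give $\mathbb R^n$ the norm $\|y\|_n^2=n^{-1}\sum y_i^2$. Put $\widehat p=n^{-1}\sum_iK_{h_1}(\cdot,X_1^i)$, and define two maps from $\mathbb R^n$ to $L_2([0,1]^{d_1})$ by

$$Sy=\widehat p^{\,1/2}\,\iota^T\widehat f_1,\qquad S_0y=p_1^{-1/2}\,\frac1n\sum_{i=1}^nK_{h_1}(\cdot,X_1^i)\,y_i .$$

The next theorem compares SB with the plain kernel average $S_0$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

**Theorem 2.1.** *Under (B1), (B2) and (B5) of Appendix A, with probability tending to one, (1) has a unique minimizer for every $y$. Moreover,*

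$$\|S\|+\|S_0\|=O_P(1),\qquad \|S-S_0\|_{HS}=o_P(v^{-1/2}).$$

# 3 The Limit of the Interaction Test

Split $x_1=(x_{11},\dots,x_{1s})$ with $s\ge2$. Let $\mathcal N$ be the closed subspace of $L_2([0,1]^{d_1})$ formed by the functions $\sum_l\alpha_l(x_{1l})$. The statistic of MS is

$$T_n=\min_{\alpha\in\mathcal N}\int(\widehat m_1-\alpha)^2\,\widehat p .$$

The local alternatives are

$$m(x)=m^0(x)+a\,\Delta(x_1),\qquad m^0(x)=\sum_{j=1}^rm_j^0(x_j),\qquad a=n^{-1/2}v^{-1/4}, \tag{2}$$

where $m_1^0=\sum_l m_{1l}(x_{1l})$ and $\int\Delta\alpha\,p_1=0$ for all $\alpha\in\mathcal N$. Write $\sigma^2(x_1)=E[\varepsilon^2|X_1=x_1]$, and let $K^{(j)}$ be the $j$-fold convolution of $K$. Put

$$e_n=\frac{K^{(2)}(0)^{d_1}}{nv}\int\sigma^2,\qquad V=2K^{(4)}(0)^{d_1}\int\sigma^4 .$$

Finally, let $B_n$ be the conditional expectation of $T_n$ given $X^1,\dots,X^n$ when $\Delta=0$.

**Theorem 3.1.** *Under (B1)–(B6) and (2),*

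$$nv^{1/2}(T_n-B_n)\ \xrightarrow{d}\ N\Big(\int\Delta^2p_1,\ V\Big),\qquad\text{and}\qquad B_n/e_n\xrightarrow{P}1 .$$

MS state the limit with $\int\Delta^2$ in place of $\int\Delta^2p_1$ and with $e_n$ in place of $B_n$. The first difference is a misprint, since $p_1$ appears in their proof. The second is substantial: to replace $B_n$ by $e_n$, one needs a relative error $o_P(v^{1/2})$.

A nonrandom centering of this accuracy is available when $v$ is not too small. Define

$$\widehat M_j(u_j)=\frac1n\sum_{i=1}^n(z_jz_j^T)(u_j,X^i_j)\,K_{h_j}(u_j,X_j^i),\qquad \ell_x(u)=\iota^T\{E\widehat M_1(u)\}^{-1}z_1(u,x)K_{h_1}(u,x),$$

and

$$b_n=\frac1n\int\Big\{\min_{\alpha\in\mathcal N}\int(\ell_x-\alpha)^2\,E\widehat p\Big\}\,\sigma^2(x)p_1(x)\,dx . \tag{3}$$

**Theorem 3.2.** *Assume (B1)–(B6) and $nv^2/\log n\to\infty$. Then Theorem 3.1 holds with $b_n$ in place of $B_n$.*

# 4 An Example on the Centering

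We use the dimensions of the simulation study in MS: $r=s=2$, with $x_{11},x_{12},x_2$ scalar. Let $X$ be uniform on $[0,1]^3$, let $m=0$, let $K$ be the quartic kernel, and let all bandwidths equal $g=n^{-1/5}$. Fix a continuous probability density $\varphi$ with compact support in $(0,1)^2$. Given $X$, let $\varepsilon$ be centered normal with variance $1+t\varphi(X_1)$, where $t\ge0$. All assumptions of Theorem 3.1 in MS hold, with $\rho_j=0$, and so do those of our Theorem 3.2.

Here $E\widehat p(u)=q(u_1)q(u_2)$, where $q=\int_0^1K_g(\cdot,x)\,dx$ is a probability density equal to one on $[2g,1-2g]$. For $x\in[3g,1-3g]^2$ we have $\ell_x(u)=\psi_1(u_1)\psi_2(u_2)$, where $\psi_l=g^{-1}K[(\cdot-x_l)/g]$. Since $\int\psi_lq=1$, the residual of $\ell_x$ after projection on $\mathcal N$ is $(\psi_1-1)(\psi_2-1)$. The minimum in (3) is therefore $(\nu/g-1)^2$, with $\nu=K^{(2)}(0)$.

Both $b_n$ and $e_n$ are linear in $\sigma^2$. Hence, for large $n$, the quantity $D_n(t)=nv^{1/2}(b_n-e_n)$ satisfies

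$$D_n(t)-D_n(0)=tg\{(\nu/g-1)^2-(\nu/g)^2\}\longrightarrow-2\nu t .$$

By Theorem 3.2, the printed statement can hold at $t$ only if $D_n(t)\to0$. So it fails for all $t\ge0$ with at most one exception. The proof in MS discards the additive part of the noise. That is harmless for the variance of $T_n$, but not for its mean.

# 5 Conclusions

The limit law of the backfitting test follows from $L_2$ bounds and one central limit theorem. The same bounds show why the variance has a simple form while the centering does not. The separation rate and the variance found by MS are correct. We have not considered their bootstrap results.

# A Assumptions

- (B1) $K$ is a symmetric Lipschitz probability density that vanishes outside $[-1,1]$.
- (B2) The pairs $(X^i,\varepsilon^i)$ are i.i.d., with a law not depending on $n$. The density $p$ is bounded away from zero and infinity on the unit cube. The densities $p_j$ of $X_j$ and $p_{jk}$ of $(X_j,X_k)$ are Lipschitz.
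- (B3) $E[\varepsilon|X]=0$ and $E[\varepsilon^4|X]\le C$. The function $\sigma^2$ is continuous and positive.
- (B4) The functions $m_{1l}$ and $m^0_j$ have Lipschitz gradients, and $\Delta$ is continuous.
- (B5) $|h|\to0$, and for some $\delta>0$ we have $n^{1-\delta}\pi_j\pi_k\to\infty$ for $j\ne k$. If $r=1$, we require $n^{1-\delta}\pi_1|h|\to\infty$ instead.
- (B6) $|h|^3=o(a)$.

These conditions follow from (A1)–(A5) and (A7)–(A9) of MS, read as follows. The kernel is a density and the bandwidths tend to zero, as their least squares criterion and their constants presuppose. Their Hölder exponents $\rho_j$ lie in $[0,1]$. Their (A5) is empty for $r=1$, and in that case we assume what it implies for $r\ge2$.

In particular, their (A8) requires $|h_j|^{4+2\rho_j}=o(a^2)$ if $\rho_j>0$ and $|h_j|^4=O(a^2)$ if $\rho_j=0$. Either condition gives (B6). We need no Hölder condition on second derivatives.

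# B Proofs

Below, $c$ and $C$ are positive constants and $n$ is large. Put $\kappa^2=\sum_j(n\pi_j)^{-1}$. By (B5), $(n\pi_j)^{-1}=o(|h|)$ for all $j$. For $j\ge2$ we even have $(n\pi_j)^{-1}=o(v)$, and $v\le|h|^2$ when $d_1\ge2$. Thus, in the setting of Section 3,

$$\kappa^2=o(|h|),\qquad \kappa\le(nv)^{-1/2}+o(|h|). \tag{4}$$

## B.1 Proof of Theorem 2.1

Write $K_j=K_{h_j}(u_j,x_j)$. The denominator of $K_g$ lies in $[g/2,g]$. Hence $K_j\le C/\pi_j$, $\int K_j\,du_j=1$, and $|z_j|\le C$ where $K_j\ne0$. Also, as matrices,

$$c\le W_j(u_j):=\int z_jz_j^TK_j\,dx_j\le C . \tag{5}$$

The lower bound holds because $(x_j-u_j)/h_j$ covers at least one orthant of $[-1,1]^{d_j}$.

Let $\mathcal H$ be the space of functions $\psi(i,u)$ with $\|\psi\|^2=n^{-1}\sum_i\int\psi(i,u)^2K_h(u,X^i)\,du<\infty$. It contains $\mathbb R^n$ isometrically. A function of $(x,u)$ is regarded as an element of $\mathcal H$ by setting $x=X^i$. Define $A_jf_j=f_j(u_j)^Tz_j$, and $Af=\sum_jA_jf_j$ for $f\in\mathcal F$. Then (1) equals $\|y-Af\|^2$, and

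$$A_j^*\psi(u_j)=\frac1n\sum_{i=1}^n\int z_j\,\psi(i,u)K_h(u,X^i)\,du_{-j}.$$

The vector $A^*\psi$ is the projection of $(A_j^*\psi)_j$ onto $\mathcal F$. Put $G=A^*A$. The block $A_j^*A_j$ is multiplication by $\widehat M_j$. For $j\ne k$, the block $G_{jk}=A_j^*A_k$ is the integral operator whose kernel is the sample mean of $z_jz_k^TK_jK_k$.

**Lemma B.1.** *Under (B1), (B2) and (B5):*

- *(i) $c\le E\widehat M_j\le C$, and $\sup|\widehat M_j-E\widehat M_j|=O_P(\{\log n/(n\pi_j)\}^{1/2})=o_P(1)$.*
- *(ii) $\|EG_{jk}\|_{HS}\le C$ and $\|G_{jk}-EG_{jk}\|_{HS}=o_P(1)$ for $j\neq k$.*
- *(iii) $c\le EG\le C$ on $\mathcal F$, and $\|G-EG\|=o_P(1)$.*
- *(iv) For nonrandom $\psi(x,u)$, $E\|A^*\psi-EA^*\psi\|^2\le C\kappa^2E\|\psi\|^2$.*

*Proof.* (i) The first claim follows from (5). The entries of $\widehat M_j(u_j)$ are means of i.i.d. terms whose size and variance are at most $C/\pi_j$. They are Lipschitz in $u_j$ with constant $O(n^2)$. Apply Bernstein's inequality on a grid of mesh $n^{-3}$.

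(ii) The kernel of $G_{jk}$ has bounded mean, and variance at most $C/(n\pi_j\pi_k)$, at every point.

(iii) The upper bound and the convergence follow from (i) and (ii). For the lower bound, let $E_0$ be expectation when $(x,u)$ has density $K_h(u,x)$, and put $\phi_j=f_j(u_j)^Tz_j$. Since $p\ge c$, we have $E\|Af\|^2\ge cE_0(\sum\phi_j)^2$. Under $E_0$ the $\phi_j$ are independent, so $E_0(\sum\phi_j)^2\ge\sum\operatorname{Var}_0\phi_j$. For $j\ge2$, (5) and $\int\iota^Tf_j=0$ give

$$\operatorname{Var}_0\phi_j=\min_tE_0(\phi_j-t)^2\ge c\min_t\|f_j-t\iota\|^2=c\|f_j\|^2 .$$

Finally, (5) and the triangle inequality give $c\|f_1\|^2\le E_0\phi_1^2\le 2E_0(\sum\phi_j)^2+C\sum_{j\ge2}\|f_j\|^2$.

(iv) $A_j^*\psi$ is a mean of $n$ i.i.d. terms. By Cauchy–Schwarz, the $i$th has squared norm at most $C\pi_j^{-1}\int\psi(X^i,u)^2K_h(u,X^i)\,du$. ∎

From now on we work on a design event, of probability tending to one, on which $G$, $\widehat M_j$ and $\widehat p=\iota^T\widehat M_1\iota$ lie between positive constants. Off this event the statistics may be defined arbitrarily.

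On the event, $\widehat f=G^{-1}A^*y$ is the unique minimizer and $\|\widehat f\|\le C\|y\|_n$. So $S$ is bounded, and so is $S_0=p_1^{-1/2}\iota^TA_1^*$. The first block of $\mathcal F$ is unconstrained, and its normal equation is $\widehat M_1\widehat f_1=A_1^*y-\sum_{k\ge2}G_{1k}\widehat f_k$. Hence $S=S_1-R$, where

$$S_1y=\widehat p^{\,1/2}\iota^T\widehat M_1^{-1}A_1^*y,\qquad Ry=\sum_{k\ge2}\widehat p^{\,1/2}\iota^T\widehat M_1^{-1}G_{1k}\widehat f_k . \tag{6}$$

Each term of $R$ is a product of $G_{1k}$ and bounded operators, so $\|R\|_{HS}=O_P(1)$ by (ii).

A map $y\mapsto n^{-1}\sum y_iq_i$ has squared Hilbert–Schmidt norm $n^{-1}\sum\|q_i\|^2$. With $\theta=\widehat p^{\,1/2}\widehat M_1^{-1}\iota-p_1^{-1/2}\iota$, this gives

$$\|S_1-S_0\|_{HS}^2\le Cv^{-1}\int|\theta|^2\,\widehat p .$$

The function $\theta$ is bounded. On the inner box $2h_1\le u\le1-2h_1$, the matrix $E\widehat M_1(u)$ equals $p_1(u)\operatorname{diag}(1,\mu,\dots,\mu)+O(|h|)$, where $\mu=\int t^2K(t)\,dt$. By (i), $\theta$ and $\widehat p-p_1$ are uniformly $o_P(1)$ there. The rest of the cube has volume $O(|h|)$. This proves the theorem, and also shows that $\|\widehat p-p_1\|=o_P(1)$. ∎

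## B.2 Proof of Theorem 3.1

Let $P$ be the orthogonal projection of $L_2([0,1]^{d_1})$ onto $\widehat p^{\,1/2}\mathcal N$, and put $Q=(I-P)S$. Then $\|Q\|\le C$ and $T_n=\|QY\|^2$. We identify $m^0$ and $\Delta$ with their vectors of values at the design points, and write $E_X$ for expectation given the design. Since $a^{-2}=nv^{1/2}$, we have to study

$$T_n-B_n=\big\{\|Q\varepsilon\|^2-E_X\|Q\varepsilon\|^2\big\}+a^2\|Q\Delta\|^2+2\langle Qm^0+aQ\Delta,Q\varepsilon\rangle+2a\langle Qm^0,Q\Delta\rangle \tag{7}$$

up to terms $o_P(a^2)$.

**Step 1: The additive fit is a small perturbation.** Write $\alpha\in\mathcal N$ as $\sum\alpha_l$ with terms orthogonal in $L_2$. Each term is free of at least one coordinate. So for a box $D$ with sides at most $2h_1$,

$$\int_D\alpha^2\le s\sum_l\int_D\alpha_l^2\le C|h|\int\alpha^2 .$$

By Cauchy–Schwarz, $\|Pk\|^2\le C|h|\,\|k\|^2$ for every $k$ supported in such a box. Apply this to $k=p_1^{-1/2}K_{h_1}(\cdot,X_1^i)$, for which $\|k\|^2\le C/v$. We get $\|PS_0\|_{HS}^2\le C|h|/v$. Since $Q-S_0=(I-P)(S-S_0)-PS_0$, Theorem 2.1 yields

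$$\|Q-S_0\|_{HS}=o_P(v^{-1/2}). \tag{8}$$

**Step 2: The noise.** The symmetric matrix $\Gamma=Q^*Q-S_0^*S_0=Q^*(Q-S_0)+(Q-S_0)^*S_0$ has $\|\Gamma\|_{HS}=o_P(v^{-1/2})$. By (B3), the difference

$$\|Q\varepsilon\|^2-\|S_0\varepsilon\|^2=n^{-1}\sum_{i,k}\Gamma_{ik}\varepsilon^i\varepsilon^k$$

has conditional variance at most $Cn^{-2}\|\Gamma\|_{HS}^2=o_P(a^4)$. We may therefore replace $Q$ by $S_0$ in the first term of (7). Now

$$\|S_0\varepsilon\|^2=n^{-2}\sum_{i,k}w(X_1^i,X_1^k)\varepsilon^i\varepsilon^k,\qquad w(x,x')=\int\frac{K_{h_1}(u,x)K_{h_1}(u,x')}{p_1(u)}\,du .$$

We have $0\le w\le C/v$, and $w=0$ unless $|x-x'|\le2h_1$ coordinatewise. For $x$ in the open cube,

$$v\,w(x,x+h_1t)\to p_1(x)^{-1}\prod_lK^{(2)}(t_l). \tag{9}$$

The diagonal terms have total conditional variance $O(n^{-3}v^{-2})=o(a^4)$. What remains is $2n^{-2}\sum_{i<k}H(Z^i,Z^k)$, where $Z=(X_1,\varepsilon)$ and $H(Z,Z')=\varepsilon\varepsilon'w(X_1,X_1')$.

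We use Theorem 1 of Hall (1984). Let $Z^i$ be i.i.d., and let $H=H_n$ be symmetric and square integrable with $E[H(Z^1,Z^2)|Z^1]=0$. Put $\widetilde H(z,z')=E[H(Z,z)H(Z,z')]$. If

$$\frac{E\widetilde H^2+n^{-1}EH^4}{(EH^2)^2}\to0,$$

then $\sum_{i<k}H(Z^i,Z^k)\big/(n^2EH^2/2)^{1/2}\xrightarrow{d}N(0,1)$.

In our case, (9) and dominated convergence give $2vEH^2\to V$, because $\int(K^{(2)})^2=K^{(4)}(0)$. The bounds on $w$ give $EH^4\le Cv^{-3}$. They also give $|\widetilde H(Z,Z')|\le C|\varepsilon\varepsilon'|/v$, with $\widetilde H=0$ unless $|X_1-X_1'|\le4h_1$, so that $E\widetilde H^2\le C/v$. Hall's ratio is thus $O(v+(nv)^{-1})$, and

$$a^{-2}\big\{\|Q\varepsilon\|^2-E_X\|Q\varepsilon\|^2\big\}\xrightarrow{d}N(0,V). \tag{10}$$

**Step 3: The bias.** Let $f_j^0=W_j^{-1}\int z_jm_j^0(x_j)K_j\,dx_j$ be the local linear fit under the uniform design. Its residual $\xi_j=m_j^0(x_j)-f_j^0(u_j)^Tz_j$ satisfies

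$$\int z_j\xi_jK_j\,dx_j=0,\qquad |\xi_j|\le C|h|^2\quad\text{where }K_j\ne0 . \tag{11}$$

The bound holds because the fit is bounded, by (5), and reproduces the tangent plane of $m_j^0$ at $u_j$.

Since $K_1$ is a product kernel, the fit of $m_{1l}$ in the variable $x_{1l}$ alone solves the normal equations for all coordinates of $x_1$. Hence $\iota^Tf_1^0\in\mathcal N$. Moving constants into the first block, we may assume $f^0\in\mathcal F$ without changing this property or $Af^0$.

Put $\xi=m^0-Af^0=\sum\xi_j$, $\zeta=A^*\xi$ and $\Phi f=\iota^Tf_1$. The SB fit of $m^0$ is $f^0+G^{-1}\zeta$, and $I-P$ annihilates $\widehat p^{\,1/2}\Phi f^0$. So

$$Qm^0=(I-P)\,\widehat p^{\,1/2}\,\Phi G^{-1}\zeta . \tag{12}$$

By the first part of (11), for $j\ne k$,

$$EA_k^*\xi_k=\int z_k\xi_kK_k\{p_k(x_k)-p_k(u_k)\}\,dx_k,$$

$$EA_k^*\xi_j=\iiint z_kK_k\,\xi_jK_j\{p_{jk}(x_j,x_k)-p_{jk}(u_j,x_k)\}\,dx_j\,du_j\,dx_k .$$

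Both are uniformly $O(|h|^3)$. With Lemma B.1(iv) we obtain

$$\|E\zeta\|\le C|h|^3,\qquad\|\zeta\|=O_P(|h|^3+|h|^2\kappa). \tag{13}$$

By (4), (B6) and $a=v^{1/4}(nv)^{-1/2}$, it follows that

$$\|Qm^0\|=O_P\big(|h|^3+|h|^2(nv)^{-1/2}\big)=o_P\big((nv)^{-1/2}\big). \tag{14}$$

**Step 4: The drift.** Let $f^\Delta=(\Delta\iota,0,\dots,0)$. Uniform continuity gives $\|\Delta-Af^\Delta\|\to0$ in $\mathcal H$. Hence $Q\Delta=(I-P)\widehat p^{\,1/2}\Delta+o_P(1)$. For $\alpha\in\mathcal N$,

$$\Big|\int\Delta\alpha\,\widehat p\,\Big|=\Big|\int\Delta\alpha(\widehat p-p_1)\Big|\le C\|\alpha\|\,\|\widehat p-p_1\| .$$

Thus $\|P\widehat p^{\,1/2}\Delta\|=o_P(1)$, and

$$\|Q\Delta\|^2\xrightarrow{P}\int\Delta^2p_1 . \tag{15}$$

By (14) and (15), the third term of (7) has conditional mean zero and conditional variance at most $Cn^{-1}\|Qm^0+aQ\Delta\|^2=o_P(a^4)$. It is therefore $o_P(a^2)$.

**Step 5: The product of bias and drift.** We claim that $\langle Qm^0,Q\Delta\rangle=o_P(a)$. If $|h|^8=o(v)$, then (14) gives $\|Qm^0\|=o_P(a)$ and the claim is immediate. The following argument covers all bandwidths.

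Let $J$ be the inclusion of $\mathcal N$ in $L_2$. By (12), $\langle Qm^0,Q\Delta\rangle=\langle\zeta,\gamma\rangle$, where

$$\gamma=G^{-1}\Phi^*\big\{\widehat p-\widehat pJ(J^*\widehat pJ)^{-1}J^*\widehat p\big\}\Phi G^{-1}A^*\Delta .$$

Call a random vector *steady* if it is a bounded nonrandom sequence plus $O_P(\kappa)$. By Lemma B.1(iv), $A^*\Delta$ is steady.

Let $\Lambda$ be one of $G$, $\widehat p$ and $J^*\widehat pJ$. Both $\Lambda$ and $E\Lambda$ lie between positive constants. For a bounded nonrandom sequence $\phi$ we have $(\Lambda-E\Lambda)\phi=O_P(\kappa)$. For $G$ this is Lemma B.1(iv) with $\psi=A\phi$. For the other two it follows from $\operatorname{Var}\widehat p(u)\le C/(nv)$. Together with

$$\Lambda^{-1}-(E\Lambda)^{-1}=-\Lambda^{-1}(\Lambda-E\Lambda)(E\Lambda)^{-1},$$

this shows that $\Lambda$ and $\Lambda^{-1}$ preserve steadiness. So $\gamma=\bar\gamma+O_P(\kappa)$ with $\bar\gamma$ bounded and nonrandom.

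Now $\langle\zeta,\bar\gamma\rangle=\langle\xi,A\bar\gamma\rangle$ is a mean of $n$ i.i.d. terms. Their expectation is $O(|h|^3)$ by (13), and their variance is $O(|h|^4)$ by (11). Using (13) once more for the remainder, we get

$$\langle\zeta,\gamma\rangle=O_P\big(|h|^3+|h|^2n^{-1/2}+|h|^2\kappa^2\big)=o_P(a),$$

by (4), (B6) and $n^{-1/2}=o(a)$. With (7), (10) and Step 4, this proves the normal limit.

**Step 6: The size of $B_n$.** Let $\Sigma$ be the diagonal matrix with entries $\varsigma_i=E[(\varepsilon^i)^2|X^i]^{1/2}\le C$. Then

$$nB_n=n\|Qm^0\|^2+\|Q\Sigma\|_{HS}^2 . \tag{16}$$

By (8) and (14),

$$nvB_n=v\|S_0\Sigma\|^2_{HS}+o_P(1)=\frac1n\sum_i\varsigma_i^2\,v\,w(X_1^i,X_1^i)+o_P(1).$$

The summands are i.i.d. and bounded. By (9), their mean tends to $K^{(2)}(0)^{d_1}\int\sigma^2$. ∎

## B.3 Proof of Theorem 3.2

We show that $nB_n=nb_n+o_P(v^{-1/2})$. Since $(nv)^{-1}=o(v)=o(|h|^2)$, (14) gives $\|Qm^0\|=o_P(a)$. So the first term of (16) is negligible.

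Next we remove the other blocks. Write $F_ky=\widehat f_k$. By (6),

$$\|Q\Sigma\|_{HS}^2=\|(I-P)S_1\Sigma\|_{HS}^2-2\sum_{k\ge2}\operatorname{tr}(C_kG_{1k})+O_P(1),$$

where $C_k=F_k\Sigma^2S_1^*(I-P)\widehat p^{\,1/2}\iota^T\widehat M_1^{-1}$. Here $\|C_k\|=O_P(1)$ and $\|C_k\|_{HS}=O_P(v^{-1/2})$.

We have $EG_{1k}=L_1^*UL_k$. Here $U$ is the fixed integral operator with kernel $p_{1k}$, and the maps $L_jf_j=\int f_j^Tz_jK_j\,du_j$ are uniformly bounded into $L_2$. Given $\eta>0$, split $U$ into an operator of finite rank and one of Hilbert–Schmidt norm at most $\eta$. By Lemma B.1(ii),

$$|\operatorname{tr}(C_kG_{1k})|\le O_P(1)+\|C_k\|_{HS}\{C\eta+o_P(1)\}.$$

Since $\eta$ is arbitrary, the trace is $o_P(v^{-1/2})$.

Finally,

$$\|(I-P)S_1\Sigma\|_{HS}^2=\frac1n\sum_i\varsigma_i^2\min_{\alpha\in\mathcal N}\int(\widehat\ell_i-\alpha)^2\,\widehat p,$$

where $\widehat\ell_i$ is $\ell_{X_1^i}$ with $\widehat M_1$ in place of $E\widehat M_1$. Put $\tau=\{\log n/(nv)\}^{1/2}$, so that $\tau=o(v^{1/2})$. By Lemma B.1(i), uniformly in $i$ and $u$,

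$$\|\widehat\ell_i-\ell_{X_1^i}\|=O_P(\tau v^{-1/2}),\qquad \widehat p/E\widehat p=1+O_P(\tau).$$

Each minimum is $O(1/v)$, so replacing $\widehat\ell_i$ and $\widehat p$ by $\ell_{X_1^i}$ and $E\widehat p$ changes it by $O_P(\tau/v)=o_P(v^{-1/2})$. The result is a mean of i.i.d. terms. Its expectation is $nb_n$, and its standard deviation is $O(n^{-1/2}v^{-1})=o(v^{-1/2})$. ∎

# References

- Chatla, S.B., 2022, Nonparametric inference for additive models estimated via simplified smooth backfitting. arXiv:2209.07079.
- Fan, J. and J. Jiang, 2005, Nonparametric inferences for additive models. *Journal of the American Statistical Association*, 100, 890–907.
- Hall, P., 1984, Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14, 1–16.
- Härdle, W. and E. Mammen, 1993, Comparing nonparametric versus parametric regression fits. *Annals of Statistics*, 21, 1926–1947.
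- Hiabu, M., E. Mammen and J.T. Meyer, 2022, Local linear smoothing in additive models as data projection. arXiv:2201.10930.
- Kim, D. and C. Choi, 2026, Simultaneous inference for additive regression. arXiv:2610.41442.
- Mammen, E., O.B. Linton and J.P. Nielsen, 1999, The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, 27, 1443–1490.
- Mammen, E., J.S. Marron, B.A. Turlach and M.P. Wand, 2001, A general projection framework for constrained smoothing. *Statistical Science*, 16, 232–248.
- Mammen, E. and B.U. Park, 2005, Bandwidth selection for smooth backfitting in additive models. *Annals of Statistics*, 33, 1260–1294.
- Mammen, E. and S. Sperlich, 2010, Backfitting tests in additive interaction models. Preprint FOR916 10-21.
- Mammen, E. and S. Sperlich, 2022, Backfitting tests in generalized structured models. *Biometrika*, 109, 137–152.
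- Stone, C.J., 1985, Additive regression and other nonparametric models. *Annals of Statistics*, 13, 689–705.
- Whittle, P., 1960, Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and its Applications*, 5, 302–305.
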